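# (Non-)Existence of Fixed Points in Wide Random ReLU Predictive Coding Networks with Clamped Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding networks (PCNs) are commonly trained by clamping input and output, relaxing the hidden nodes at frozen weights to a fixed point, and then updating the weights. We show that this fixed point typically does not exist in bias-free ReLU networks of fixed depth with Gaussian weights. Let the hidden width be $n$ and the output dimension be $k\le n$, with a normalized input and bounded target entries. With probability $1-O(n^{-1/2})$, the relaxation converges for no constant step size and no initialization. For $k$ up to a small multiple of $n$, we prove matching upper and lower bounds: convergence is possible with probability $(\Theta(k/n))^{k/2}$, and the infimum of the gradient norm over the whole phase space is typically of order $k^{3/4}n^{-1/4}$. In the same range, and for each step size in $(0,1)$, a sufficiently sharp softplus activation typically makes every fixed point unstable.

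## 1. Introduction

Predictive coding networks (PCNs) originate in a model of the visual cortex (Rao & Ballard, 1999) and are now studied as a local alternative to backpropagation. In the supervised scheme of Whittington & Bogacz (2017), the input and output layers are clamped to a training example. The hidden nodes then follow gradient descent on an energy while the weights stay frozen. At a fixed point of this *relaxation*, the prediction errors satisfy the recursion of backpropagation, and they are used to update the weights. Much of the theory of PCNs describes this fixed point; see, e.g., (Millidge et al., 2023).

Frieder & Lukasiewicz (2022) examined the assumption that a PCN reaches a fixed point. For the prediction stage, in which the output is free, they proved convergence for $C^2$ activations, small weights, small initializations, and step sizes in $(0,1)$. They also exhibited a non-convergent network with three nodes, activation $x^2$, and step size $1.2$, and conjectured that counterexamples exist for training as well.

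We ask how far these results extend to the relaxation with clamped output. Their perturbation proof of convergence carries over, because the map at zero weights is still a linear contraction. We show that its conclusion fails for ReLU. Their negative result, in turn, can be strengthened from one network and one step size to most wide networks and all step sizes at once.

Later positive results do not cover this situation. The stability theorems of Mali et al. (2024) require Lipschitz derivatives and explicitly exclude ReLU. Innocenti et al. (2025) prove strict convexity of the energy for linear networks. Salvatori & Forasassi (2026) prove global convergence of the gradient flow for smooth contractive loops with a free output.

On the negative side, the closest work is (Frieder et al., 2024), which discusses a toy PCN in the training stage and finds experimentally that ReLU performs poorly. Laurent & von Brecht (2018) showed that nontrivial minima of ReLU losses in *weight* space are non-differentiable. Their argument uses multilinearity and does not apply to the node energy, whose pieces are strictly convex. We are not aware of earlier bounds on the probability that a PCN has a fixed point.

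For bias-free networks of fixed depth with Gaussian weights, hidden width $n$, and $k\le n$ outputs with bounded targets, the contributions of this paper are to:

- prove that, with probability $1-O(n^{-1/2})$, no orbit of the ReLU relaxation converges for any constant step size;
- determine, for $k$ up to a small multiple of $n$, the probability that convergence is possible and the lower tail of the smallest gradient norm, both up to a factor $C^k$;
- transfer non-convergence, in the same range and for step sizes in $(0,1)$, to sharp softplus activations, which are analytic.

The main body explains the mechanism on a three-node network and states the results. The general proofs are in the appendices.

## 2. Dynamical Systems Perspective

Let $f(x)=\max\{x,0\}$, with the usual convention $f'(0)=0$. Consider first a PCN with input $s>0$, one hidden node $v$, output clamped to $q\neq0$, and weights $\alpha,\beta$. With $\mu=\alpha f(s)$, its energy is
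$$F(v)=\tfrac12(v-\mu)^2+\tfrac12(q-\beta f(v))^2,$$
and
$$F'(v)=\begin{cases}v-\mu,&v\le0,\\ (1+\beta^2)v-(\mu+\beta q),&v>0.\end{cases}\tag{1}$$
If $0<\mu<-\beta q$, then $|F'(v)|\ge\min\{\mu,|\mu+\beta q|\}>0$ for every $v$. The input pushes the node up while it is inactive, and the target pushes it down while it is active. Hence $v_{t+1}=v_t-\gamma F'(v_t)$ converges for no $\gamma>0$ and no $v_0$. The condition defines an open cone of weights, so small weights do not help.

We now turn to general architectures and number the layers from input to output. Let $L\ge2$. The input is $s\in\mathbb R^{n_0}$, the hidden layers are $x^1,\dots,x^{L-1}\in\mathbb R^n$, and $x^L=q\in\mathbb R^k$ is clamped. The errors and the energy are
$$\mu=W^1f(s),\qquad \varepsilon^1=x^1-\mu,\qquad \varepsilon^\ell=x^\ell-W^\ell f(x^{\ell-1})\quad(2\le\ell\le L),\qquad F=\frac12\sum_{\ell=1}^L|\varepsilon^\ell|^2 .$$
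The *PCN map* on $\mathbb R^N$, $N=(L-1)n$, is $\Psi_\gamma(x)=x-\gamma\nabla F(x)$, where
$$(\nabla F)^\ell=\varepsilon^\ell-f'(x^\ell)\odot (W^{\ell+1})^\top\varepsilon^{\ell+1}.\tag{2}$$
We define the *gradient floor*
$$G=\inf_{x\in\mathbb R^N}|\nabla F(x)|.$$
Every step of every orbit has length at least $\gamma G$. Thus, *if $G>0$, no orbit converges for any $\gamma>0$.*

A *random PCN* has independent centered Gaussian weights, of variance $\sigma^2/n_0$ in $W^1$ and $\sigma^2/n$ in the other layers. The vectors $s$ and $q$ are deterministic, and $|f(s)|^2=n_0$. For ReLU, this normalization can be achieved by rescaling $s$ and $q$ together whenever $f(s)\ne0$. The scale $\sigma>0$ is arbitrary; $\sigma^2=2$ is the standard choice.

## 3. Phase Space Analysis

By (1), the three-node network has
$$\mathbf 1[\mu\le0]+\mathbf 1[\mu+\beta q>0]$$
fixed points. Negating both weights exchanges the cone without a fixed point with a cone that has two. The mean is therefore one, and almost the same holds in general.

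**Proposition 3.1** (Expected number of fixed points)**.** *In a random ReLU PCN, the expected number of fixed points that have a positive node in every hidden layer is $(1-2^{-n})^{L-1}$.*

Counting fixed points in expectation therefore cannot show that they are absent. Nor does it suffice to find a node that behaves as in Section 2 near the feedforward pass, since a fixed point could lie in any of the $2^N$ orthants.

We use instead a trace that fixed points leave in the first layer. Consider the nodes whose input $\mu_i$ is much smaller than the feedback they receive. If such a node is inactive at a fixed point, then $\mu_i\le 0$. If it is active, the sign of $\mu_i$ hardly matters. When networks are weighted by their number of fixed points, about three quarters of these $\mu_i$ are consequently negative. In a typical network, only half are. The mean in Proposition 3.1 must thus come from rare networks. Appendix C makes this argument rigorous, also for approximate fixed points.

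## 4. Non-Convergence

**Theorem 4.1** (Distribution of the gradient floor)**.** *Fix $L\ge2$ and $\sigma,R>0$. There are $c_0,c,C>0$ such that the following holds for every random ReLU PCN with $1\le k\le c_0n$ and $|q|\le R\sqrt k$. Put $g=k^{3/4}n^{-1/4}$.*

*(a) For every $\tau\in[0,1]$,*
$$\Big(c\big(\tau+\sqrt{k/n}\big)\Big)^k\le\mathbb P\big(G\le\tau^{3/2}g\big)\le\Big(C\big(\tau+\sqrt{k/n}\big)\Big)^k .$$

*(b) For every $T>0$, we have $\mathbb P(G>Tg)\le CT^{-2}+Ce^{-cn}$.*

*(c) With probability at least $(ck/n)^{k/2}$, there is a fixed point that is asymptotically stable for all $\gamma\in(0,c)$.*

Part (a) at $\tau=0$ and part (c) show that convergence is possible with probability $(\Theta(k/n))^{k/2}$. For fixed $k$, this is $\Theta(n^{-k/2})$, even if the step size and the initialization are chosen after seeing the weights.

When $k/n$ is small, (a) and (b) show that $G$ is typically of order $g$. At the feedforward pass, the gradient norm is typically $O(\sqrt k)$. No amount of relaxation can therefore reduce it below a fraction of order $(k/n)^{1/4}$ of that value. By (2), $G$ is also the least error with which the backpropagation recursion can hold.

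For wide outputs, no restriction on the target is needed.

**Theorem 4.2** (Non-convergence for wide outputs)**.** *Fix $L\ge2$ and $\sigma,\chi>0$. There are $c,C>0$ such that every random ReLU PCN with $\chi n\le k\le n$ satisfies $\mathbb P(G=0)\le Ce^{-cn}$, for every $q\in\mathbb R^k$.*

**Corollary 4.3** (Typical non-convergence)**.** *Fix $L\ge2$ and $\sigma,R>0$. For a random ReLU PCN with $1\le k\le n$ and $|q|\le R\sqrt k$, with probability at least $1-C/\sqrt n$, no orbit of $\Psi_\gamma$ converges for any $\gamma>0$.*

*Proof.* Theorem 4.1 gives $\mathbb P(G=0)\le(Ck/n)^{k/2}$ for $k\le c_0n$. This bound decreases in $k$ for $k\le n/(eC)$. Use it up to $k=\chi n$ with $\chi=\min\{c_0,1/(eC)\}$, and use Theorem 4.2 beyond. □

## 5. Smooth Activation Functions

Replace ReLU by the softplus $f_\eta(x)=\eta\log(1+e^{x/\eta})$, keeping the same $s$, $q$, and weights. The energy is now smooth, so its global minimum is a fixed point. However, the gradient floor of the ReLU network forces a large curvature at every fixed point of the smoothed one.

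**Theorem 5.1** (Non-convergence for softplus)**.** *Under the assumptions of Theorem 4.1, there are $c,C>0$ with the following property. Let $\gamma\in(0,1)$, $\tau\in[\sqrt{k/n},1]$, and*
$$0<\eta\le c\,\gamma\,\tau^{3/2}(k/n)^{3/4}.$$
*With probability at least $1-(C\tau)^k$, the Jacobian of the softplus PCN map has an eigenvalue of modulus greater than one at every fixed point, and Lebesgue-almost every initialization has a non-convergent orbit.*

In particular, let $k/n$ be a sufficiently small constant and take $\tau=\sqrt{k/n}$. For each $\gamma\in(0,1)$, one analytic activation, independent of the width, then gives non-convergence with probability $1-e^{-\Omega(n)}$.

## 6. Conclusion

In wide random ReLU PCNs, the fixed point at which the weights are supposed to be updated is typically absent. Convergence theorems for the clamped relaxation therefore need a smooth activation with a step size adapted to its curvature, further assumptions on the weights, or a weaker notion of convergence.

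Our results concern constant step sizes and frozen random weights, and the constants depend on the depth. They do not exclude small oscillations around a non-differentiable minimum, or convergence to it with vanishing step sizes. They also do not cover trained weights, or the variant in Section 4 of (Frieder & Lukasiewicz, 2022), in which nodes and weights move simultaneously.

# Appendices

## A. Notation and Gaussian Estimates

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\#$ for cardinality. Throughout, $k\le n$. Positive constants $c,C$ may change from line to line. They depend only on $L$ and $\sigma$, and on $R$ or $\chi$ where these are assumed. In bounds of the form $Ce^{-cn}$, we may assume that $n$ is large.

Besides the Hoeffding and Chernoff inequalities, we use the following fact (Davidson & Szarek, 2001, Theorem II.13). For an $h\times h'$ standard Gaussian matrix with $h\ge h'$, and $x>0$, each of the events
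$$s_{\max}>\sqrt h+\sqrt{h'}+x,\qquad s_{\min}<\sqrt h-\sqrt{h'}-x\tag{3}$$
for its extreme singular values has probability at most $e^{-x^2/2}$. The case $h'=1$ controls norms of Gaussian vectors.

Maximizing $m^ke^{-cm}$ and $n^{k/2}e^{-cn}$ over $m$ and $n$ gives
$$m^ke^{-cm}\le(Ck)^k,\qquad e^{-cn}\le(Ck/n)^{k/2}.\tag{4}$$

## B. General Phase Space Analysis

**Definition B.1** (Gated networks)**.** A *pattern* is a tuple $A=(A^1,\dots,A^{L-1})$ of subsets of $\{1,\dots,n\}$, whose elements are called *active*. It is *live* if no $A^\ell$ is empty. Its *blocks* are the sets $A^\ell$ and their complements within each layer. The pattern of a state consists of its positive nodes. The states with pattern $A$ have as their closure an orthant $\mathcal O_A$.

Let $D^\ell$ be the coordinate projection onto $A^\ell$. Replacing $f(x^\ell)$ by $D^\ell x^\ell$ in all hidden layers gives a linear network with energy $F_A$, which equals $F$ on $\mathcal O_A$. For this network, let

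- $a_A$ be the hidden values of the feedforward pass, and $y_A$ its output;
- $\rho_A=|q-y_A|$ be the residual;
- $z_A$ be the minimizer of $F_A$, and $d_A=\operatorname{dist}(z_A,\mathcal O_A)$.

The minimizer is unique by Lemma B.2(b) below. Let $a_\circ$, $A_\circ$, and $\rho_\circ$ be the hidden values, pattern, and residual of the ReLU feedforward pass. Then $a_\circ=a_{A_\circ}$ and $\rho_\circ=\rho_{A_\circ}$. We drop the subscript $A$ when it is clear.

Write $e_A$ for the output error at $z_A$. Stationarity gives, at $z_A$,
$$\varepsilon^\ell=D^\ell(W^{\ell+1})^\top\varepsilon^{\ell+1}\quad(1\le\ell<L),\qquad\varepsilon^L=e_A.\tag{5}$$

**Lemma B.2** (Deterministic estimates)**.** *Suppose that $\|W^\ell\|\le3\sigma$ for all $\ell\ge2$. For all $A$ and $x$:*

*(a) $|x-a_A|+\rho_A\le C\sqrt{F_A(x)}$ and $|x-a_\circ|+\rho_\circ\le C\sqrt{F(x)}$.*

*(b) $cI\preceq\nabla^2F_A\preceq CI$, $\ |z_A-a_A|\le C\rho_A$, and $\rho_A\le C|e_A|$.*

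*(c) $c\min_Ad_A\le G\le C\min_Ad_A$.*

*(d) $\rho_\circ\le C(\rho_A+d_A)$, and $|f(a_\circ^\ell)|\le C(|D^\ell z_A^\ell|+|q|+d_A)$ for every hidden layer $\ell$.*

*Proof.* (a) In both networks, $|x^1-a^1|=|\varepsilon^1|$ and $|x^\ell-a^\ell|\le|\varepsilon^\ell|+3\sigma|x^{\ell-1}-a^{\ell-1}|$. Iterate this up to the output layer.

(b) The upper bound on the Hessian is immediate. For the lower bound, apply (a) with $\mu=0$ and $q=0$, which does not change the Hessian. The other claims follow from (a), because $F_A(z_A)\le F_A(a_A)=\rho_A^2/2$ and, by (5), $F_A(z_A)\le C|e_A|^2$.

(c) If $x$ has pattern $A$, then $\nabla F(x)=(\nabla^2F_A)(x-z_A)$. Apply (b).

(d) Let $x\in\mathcal O_A$ be nearest to $z_A$. Then $F(x)=F_A(x)\le F_A(z_A)+Cd_A^2$, so (a) gives the first claim. Setting the hidden layers of $z_A$ after layer $\ell$ to zero cannot decrease $F_A$. Comparing the errors after layer $\ell$ gives $|e_A|\le3\sigma|D^\ell z_A^\ell|+|q|$. The second claim now follows from
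$$|f(a_\circ^\ell)|\le|D^\ell x^\ell|+|x-a_\circ|\le|D^\ell z_A^\ell|+C(|e_A|+d_A).\qquad\square$$

The lemma holds for arbitrary weights if the constants may depend on their norms. In particular, $G=0$ holds exactly when $d_A=0$ for some $A$.

**Lemma B.3** (Block symmetry)**.** *Fix $A$, and let $U=\operatorname{diag}(U^1,\dots,U^{L-1})$ be orthogonal and act within each block. With $U^0$ and $U^L$ the identities, the substitution $W^\ell\mapsto U^\ell W^\ell(U^{\ell-1})^\top$ preserves the law of the weights. It sends $(a_A,z_A)$ to $(Ua_A,Uz_A)$ and leaves $\rho_A$ and all $\|W^\ell\|$ unchanged.*

*Proof.* Gaussian matrices are orthogonally invariant. Since $U^\ell$ commutes with $D^\ell$, the new gated errors at $Ux$ are the vectors $U^\ell\varepsilon^\ell(x)$. □

We call a substitution with diagonal $U$ a *sign flip*. Let $M_A$ be the set of active nodes with $z_{A,i}<0$ and inactive nodes with $z_{A,i}>0$, so that $d_A^2=\sum_{i\in M_A}z_{A,i}^2$.

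Let $\mathbb P^*$ be the law under which $A$ is uniformly random and independent of the weights $W$. Averaging over signs is a classical device (Wendel, 1962), and (7) below is a form of the argument of Hanin & Nica (2018, Proposition 2). We use $\mathbb P^*$ as planted models are used for random constraint problems (Achlioptas & Coja-Oghlan, 2008).

**Lemma B.4** (Sign averaging)**.** *Let $\varphi(A,M,W)\ge0$ be invariant under sign flips of $W$, and zero unless $A$ is live. With $M$ ranging over all sets of hidden nodes,*
$$\mathbb E\sum_A\varphi(A,M_A,W)=\mathbb E^*\sum_M\varphi(A,M,W).\tag{6}$$
*If $\varphi$ does not depend on $M$, then also*
$$\mathbb E\,\varphi(A_\circ,W)=\mathbb E^*\varphi(A,W).\tag{7}$$

*Proof.* Fix a live $A$. The coordinates of $a_A$ and $z_A$ are rational functions of the weights. They are all positive when $W^L=0$ and all other weights are positive, since then $z_A=a_A$. Hence they are almost surely nonzero.

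By Lemma B.3, as $W$ runs through its $2^N$ sign flips, $M_A$ runs through every set of nodes exactly once. So $\mathbb E\varphi(A,M_A,W)=2^{-N}\mathbb E\sum_M\varphi(A,M,W)$, and summing over $A$ gives (6). Likewise, exactly one sign flip gives $a_A$ the pattern $A$, which is equivalent to $A_\circ=A$. This gives (7). □

*Proof of Proposition 3.1.* For live $A$, almost surely, a fixed point with pattern $A$ exists exactly when $M_A=\emptyset$, and it then equals $z_A$. Apply (6) to $\varphi=\mathbf 1[A\text{ live},\,M=\emptyset]$. □

## C. General Non-Convergence

For constants $c_1,C_1>0$, call $(A,W)$ *regular* if $\|W^\ell\|\le3\sigma$ for all $\ell\ge2$ and every block $B$ satisfies
$$\#B\ge n/4,\qquad c_1\sqrt n\le|(a_A)_B|\le C_1\sqrt n.$$
Regularity implies that $A$ is live, and it is invariant under the substitutions of Lemma B.3.

For $r\in(0,\infty]$, we write $p(r)$ for any bound of the form
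$$p(r)=\min\{1,Cr/\sqrt k\}^k+Ce^{-cn}.$$
Its constants may also change from line to line. In particular, for $m\le n$, a term $Ce^{-cn}$ can be absorbed into $Ce^{-cm}p(r)$.

**Lemma C.1** (Regularity and small residuals)**.** *For suitable $c_1,C_1$, the following hold under $\mathbb P^*$, and also under $\mathbb P$ with $A=A_\circ$.*

*(a) Regularity fails with probability at most $Ce^{-cn}$.*

*(b) If an event $\mathcal B$ does not involve $W^L$, then $\Pr(\mathcal B,\ \text{regular},\ \rho_A\le r)\le\Pr(\mathcal B)\,p(r)$.*

*(c) If $|q|\le R\sqrt k$ and $r\le\sqrt k$, then $\Pr(\text{regular},\ \rho_A\le r)\ge(cr/\sqrt k)^k-Ce^{-cn}$.*

*Proof.* Under $\mathbb P^*$, Hoeffding's inequality controls the block sizes and (3) controls the operator norms. We have $a^1=\mu\sim\mathcal N(0,\sigma^2I)$. Given $A$ and the earlier layers, $a^\ell$ is centered Gaussian with covariance $\sigma^2|D^{\ell-1}a^{\ell-1}|^2I/n$. Induction with (3) proves (a) under $\mathbb P^*$, and (7) transfers it to $\mathbb P$.

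Under either law, condition on everything except $W^L$, and suppose that the regularity conditions not involving $W^L$ hold. Then $y_A\sim\mathcal N(0,vI_k)$ with $c\le v\le C$. Its density is at most $C^k$ everywhere, and at least $c^k$ on the ball of radius $(R+1)\sqrt k$ around the origin. A ball of radius $r$ in $\mathbb R^k$ has volume between $(cr/\sqrt k)^k$ and $(Cr/\sqrt k)^k$. This proves (b) and, together with (a), also (c). □

For live $A$, let $\psi\in[0,\pi/2]$ be the angle between the lines spanned by $D^1z_A^1$ and $D^1\mu$. Let $V$ be the space of vectors supported on $A^1$ and orthogonal to $\mu$, and let $\Pi$ be the orthogonal projection onto $V$. For a scalar $\theta$,
$$D^1z^1=\theta D^1\mu+\Pi z^1,\qquad\tan\psi=\frac{|\Pi z^1|}{|\theta|\,|D^1\mu|}.\tag{8}$$

**Lemma C.2** (Feedback rotates the first layer)**.** *Outside an event of $\mathbb P^*$-probability $Ce^{-cn}$:*

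*(a) if $k\le n/100$, then $\psi\ge c\min\{1,\rho_A/\sqrt n\}$;*

*(b) if $k\ge\chi n$, then $\psi\ge c$.*

*Proof.* Condition on $A$ and $\mu$, assuming that all blocks have size at least $n/4$ and that $|D^1\mu|\ge c_1\sqrt n$. We discard several events of probability $Ce^{-cn}$, including non-regularity. Put $J=W^LD^{L-1}\cdots W^3D^2$, with $J=I$ if $L=2$.

(a) By (5), and since $\Pi\mu=0$,
$$\Pi z^1=\big[\Pi(W^2)^\top\big]\big[D^2(W^3)^\top\big]\cdots\big[D^{L-1}(W^L)^\top\big]e_A=\Pi(W^2)^\top J^\top e_A.$$
Expose the bracketed factors from right to left. Restricted to the image of the previous ones, each is a Gaussian matrix with $k$ columns, at least $n/5$ rows, and entry variance $\sigma^2/n$. By (3), each restriction has smallest singular value at least $c$. Hence $|\Pi z^1|\ge c|e_A|$. Also,
$$|\theta|\,|D^1\mu|\le|D^1z^1|\le|D^1\mu|+|\varepsilon^1|\le C(\sqrt n+|e_A|).$$
Now use (8) and $|e_A|\ge c\rho_A$.

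(b) For a given prediction $v=W^2D^1x^1$, minimize $\frac12\sum_{\ell\ge2}|\varepsilon^\ell|^2$ in the gated network over $x^2,\dots,x^{L-1}$. The minimum has the form $\frac12v^\top Qv-w^\top v+\text{const}$. Here the symmetric matrix $Q$ and the vector $w$ depend only on $A,q,W^3,\dots,W^L$.

The quadratic part is the minimum for $q=0$. Therefore
$$c|Jv|^2\le v^\top Qv\le|v|^2,$$
by the recursion in Lemma B.2(a) and by choosing zero nodes, respectively. Let $k'=\lfloor\min\{\chi,1/100\}n\rfloor$. As in (a), the restriction of $J^\top$ to $k'$ fixed output coordinates has smallest singular value at least $c$. So $Q$ has $k'$ eigenvalues that are at least $c$.

Stationarity in the first layer reads $z^1-\mu+D^1(W^2)^\top(QW^2D^1z^1-w)=0$. Put $b=W^2D^1\mu$. Applying $\Pi$ and using (8) gives
$$\big(I+\Pi(W^2)^\top QW^2\big)\Pi z^1=\Pi(W^2)^\top(w-\theta Qb).$$
The objects $b$, $W^2\Pi$, and $(Q,w)$ are independent. By (3), $\Pi(W^2)^\top$ is therefore bounded below by $c$ on the span of $w$ and $Qb$. It follows that
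$$|\Pi z^1|\ge c\,|\theta|\operatorname{dist}(Qb,\mathbb Rw).$$
The composition of $Q$ with the projection onto $w^\perp$ has at least $k'-1$ singular values that are at least $c$. Moreover, $b$ is a centered isotropic Gaussian vector with coordinate variance at least $c$. Hence $\operatorname{dist}(Qb,\mathbb Rw)\ge c\sqrt n$ by (3), and (8) proves the claim. □

Let $S_m$ consist of the $m$ first-layer nodes with the smallest $|\mu_i|$, and put
$$Y_m=\#\{i\in S_m:\ i\notin A^1\ \text{ or }\ \mu_iz^1_{A,i}<0\}.$$
This number is invariant under sign flips.

Let $\mathcal T_m$ be the event that $\mu_i<0$ for at least $0.6m$ nodes of $S_m$. The signs of the $\mu_i$ are independent of their absolute values, so $\mathbb P(\mathcal T_m)\le e^{-m/50}$.

Inactive first-layer nodes have $z_i^1=\mu_i$. Thus, almost surely, every node that is counted by $Y_m$ and lies outside $M_A$ has $\mu_i<0$. Consequently,
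$$\text{if }\mathcal T_m\text{ fails, then }Y_m-\#M_A<0.6m\text{ for every }A.\tag{9}$$

**Lemma C.3** (Sign bias)**.** *There is a constant $K$ such that, for $1\le m\le n/K$ and $r\in(0,\infty]$,*
$$\mathbb P^*\big(\text{regular},\ \psi\ge Km/n,\ \rho_A\le r,\ Y_m<0.7m\big)\le Ce^{-cm}p(r).$$

*Proof.* Given $A$ and $\mu$, apply Lemma B.3 with a uniformly random orthogonal map of $V$, extended by the identity. This preserves the conditional law and leaves $\mu$, $\theta$, $\psi$, $\rho_A$, and regularity unchanged. In computing $Y_m$, we may therefore replace $\Pi z^1$ by $|\Pi z^1|\,\Pi\zeta/|\Pi\zeta|$, where $\zeta\sim\mathcal N(0,I_n)$ is independent of everything else.

Since $\Pi\zeta=D^1\zeta-\langle\zeta,D^1\mu\rangle D^1\mu/|D^1\mu|^2$, equation (8) shows that the new $D^1z^1$ is a positive multiple of $D^1(\zeta+\nu\mu)$, where
$$|\nu|\le\frac{|\zeta|(1+\cot\psi)}{|D^1\mu|}\le\frac{3|\zeta|}{c_1\psi\sqrt n}.$$

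Let $\mathcal B$ be the event that at least one of the following fails:

1. $|\zeta|\le2\sqrt n$.
2. $|\mu_i|\le5\sigma m/n$ for all $i\in S_m$.
3. At least $0.7m$ nodes $i\in S_m$ satisfy $i\notin A^1$ or $\zeta_i\operatorname{sign}\mu_i<-0.1$.

Each condition fails with probability at most $Ce^{-cm}$. For the first, use (3). For the second, each node satisfies the inequality independently with probability at least $2m/n$ when $K\ge5$, so Chernoff's bound applies. For the third, the count given $\mu$ is binomial with success probability $\frac12+\frac12\Pr(\zeta_1<-0.1)\ge0.73$.

Outside $\mathcal B$, regularity and $\psi\ge Km/n$ give $|\nu\mu_i|\le30\sigma/(c_1K)\le0.1$ on $S_m$, provided that $K$ is large. The third condition then implies $Y_m\ge0.7m$. Since $\mathcal B$ does not involve $W^L$, Lemma C.1(b) finishes the proof. □

To treat approximate fixed points, we must also control the sum over $M$ in (6).

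**Lemma C.4** (Counting small sign violations)**.** *Fix $\kappa>0$. Let $\mathcal E_r$ be the event that $\rho_A\le r$ and $|D^\ell z_A^\ell|\ge\kappa\sqrt n$ in every hidden layer. For $u>0$, put*
$$X=\sum_M2^{\#M}\,\mathbf 1\Big[\sum_{i\in M}z_{A,i}^2\le u^3/n^2\Big].$$
*Then $\mathbb E^*[X^2\mathbf 1_{\mathcal E_r}]\le Ce^{Cu}p(r)$, with constants that also depend on $\kappa$.*

*Proof.* With $\lambda=n^2/u^2$, we have $X\le e^u\prod_i(1+2e^{-\lambda z_i^2})$. Hence
$$X^2\le e^{2u}\prod_i\big(1+8e^{-\lambda z_i^2}\big).$$
A centered Gaussian $\xi$ of variance $v\ge c$ satisfies
$$\mathbb E\big(1+8e^{-\lambda\xi^2}\big)=1+8(1+2\lambda v)^{-1/2}\le1+Cu/n.\tag{10}$$

Condition on $A$ and on the weights between active nodes, counting the input and output nodes as active. This determines $\mathcal E_r$ and the active coordinates of $z_A$. By (5), each inactive coordinate equals its prediction. On $\mathcal E_r$, the inactive coordinates are therefore independent centered Gaussians of variance at least $c$. By (10), they contribute a factor of at most $e^{Cu}$.

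In the remaining expectation, Lemma B.3 lets us replace each active block $z_B$ by $|z_B|\zeta/|\zeta|$, with independent standard Gaussian vectors $\zeta\in\mathbb R^B$. This does not change $\mathcal E_r$. The event $|\zeta|\le2\sqrt n$ has probability at least $3/4$ and is independent of $\zeta/|\zeta|$. So each active block contributes at most
$$\tfrac43\,\mathbb E\prod_{i\in B}\big(1+8e^{-\lambda\kappa^2\zeta_i^2/4}\big)\le\tfrac43e^{Cu}.$$
Finally, $\mathbb P^*(\mathcal E_r)\le p(r)$ by Lemma C.1. □

*Proof of the upper bound in Theorem 4.1(a).* We prove that, for every $u\ge k$,
$$\mathbb P\big((A_\circ,W)\text{ regular},\ \min_Ad_A\le u^{3/2}/n\big)\le\big(Cu/\sqrt{kn}\big)^k.\tag{11}$$
Since $\tau^{3/2}g=(\tau\sqrt{kn})^{3/2}/n$, the choice $u=k+C\tau\sqrt{kn}$ then gives the result, by Lemma B.2(c), Lemma C.1(a), and (4).

We may assume that $u\le\delta\sqrt{kn}$ for a small constant $\delta\le1$, since otherwise (11) is trivial. Suppose that $(A_\circ,W)$ is regular and that $d_A\le u^{3/2}/n$. Then $d_A\le u/\sqrt n\le\sqrt k$, and Lemma B.2(d) gives
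$$c_1\sqrt n\le C\big(|D^\ell z_A^\ell|+(R+1)\sqrt k\big).$$
For sufficiently small $c_0\le1/100$, it follows that $|D^\ell z_A^\ell|\ge\kappa\sqrt n$ in every hidden layer, with a constant $\kappa>0$.

We distinguish cases by the size of $\rho_A$. For large constants $K_1$ and $K_2\ge K$, put
$$m_j=2^j\lceil K_1u\rceil,\qquad r_j=K_2m_j/\sqrt n\qquad(0\le j\le j_*),$$
where $j_*$ is the last index with $m_j\le n/K_2$. Put $r_{j_*+1}=\infty$. First choose $K_2$ so that $\rho_A>r_j$ and the conclusion of Lemma C.2(a) imply $\psi\ge Km_j/n$. The constant $K_1$ is chosen below. Last, choose $\delta$ so that $m_0\le n/K_2$.

If $\rho_A\le r_0$, then $\rho_\circ\le Cu/\sqrt n$ by Lemma B.2(d). This has probability at most $p(u/\sqrt n)$.

Now suppose that $r_j<\rho_A\le r_{j+1}$, and write $m=m_j$ and $r=r_{j+1}$. Again by Lemma B.2(d), $\rho_\circ\le Cr$. The case in which $\mathcal T_m$ holds thus has probability at most $e^{-m/50}p(r)$, by Lemma C.1(b).

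If $\mathcal T_m$ fails, then (9) gives $Y_m<0.7m$ or $\#M_A>0.1m$. Either way, $2^{\#M_A}Z\ge1$, where
$$Z=\mathbf 1[r_j<\rho_A\le r]\,\big(\mathbf 1[Y_m<0.7m]+2^{-m/10}\big).$$
By a union bound and (6), such a pattern exists with probability at most $\mathbb E^*[X\mathbf 1_{\mathcal E_r}Z]$. Lemmas C.1–C.3 give $\mathbb E^*Z^2\le Ce^{-cm}p(r)$. By the Cauchy–Schwarz inequality and Lemma C.4,
$$\mathbb E^*[X\mathbf 1_{\mathcal E_r}Z]\le Ce^{Cu-cm}p(r).$$
These constants do not depend on $K_1$. As $m\ge K_1u$, a large $K_1$ makes the right-hand side at most $Ce^{-cm/2}p(r)$.

Altogether, the probability in (11) is at most
$$p(u/\sqrt n)+C\sum_{j=0}^{j_*}e^{-cm_j}p(r_{j+1}).$$
By (4), each summand with $j<j_*$ is at most $e^{-cm_j/2}(Ck/n)^{k/2}$. The last one is at most $Ce^{-cn}$, because $m_{j_*}>n/(2K_2)$. Summing, and using (4) and $u\ge k$, proves (11). □

*Proof of Theorem 4.2.* If $G=0$, then $z_A\in\mathcal O_A$ for some $A$. Suppose first that some $A^\ell$ is empty. By (5), all errors up to layer $\ell$ vanish, so $z_A$ agrees with $a_\circ$ up to that layer. Then $A_\circ^\ell$ is empty, which has probability at most $Ce^{-cn}$.

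Otherwise, $A$ is live and $M_A=\emptyset$. Take $m=\lfloor c'n\rfloor$, with $c'\le1/K$ so small that the conclusion of Lemma C.2(b) gives $\psi\ge Km/n$. By (9) and (6), such a pattern exists with probability at most
$$\mathbb P(\mathcal T_m)+\mathbb P^*(Y_m<0.7m)\le Ce^{-cn},$$
where we used Lemmas C.1(a), C.2(b), and C.3 with $r=\infty$. None of these requires a bound on $q$. □

## D. Sharpness of the Bounds

**Lemma D.1** (Two randomly rotated vectors)**.** *Let $a,z\in\mathbb R^h$ with $h\ge2$ and $a\ne0$, and put $\delta=|z-a|/|a|$. For a uniformly random orthogonal matrix $U$, let*
$$\Delta=\sum_i(Uz)_i^2\,\mathbf 1[(Ua)_i(Uz)_i<0].$$
*Then $\mathbb E\Delta\le C|a|^2\delta^3$. If $\delta\le1/8$, then also $\Pr(\Delta=0)\ge e^{-8h\delta}-Ce^{-ch}$.*

*Proof.* For $\delta\ge1/2$, the first claim follows from $\Delta\le|z-a|^2$. Otherwise, the angle $\phi$ between $a$ and $z$ is acute, with $\sin\phi\le\delta$ and $\phi\le2\delta$.

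Project a row of $U$ onto a plane containing $a$ and $z$. The projection has mean squared length $2/h$ and an independent uniform direction. Its inner products with $a$ and $z$ have opposite signs with probability $\phi/\pi$. In that case, its inner product with $z$ is at most $|z|\sin\phi$ times its length in absolute value. Summing over the rows gives $\mathbb E\Delta\le|z|^2\phi^3\le C|a|^2\delta^3$.

For the second claim, let $H(\phi)$ be the probability that two vectors at angle $\phi$ are rotated into the same orthant. This function is non-increasing, because orthants are convex cones. Let $\zeta,\zeta'$ be independent standard Gaussian vectors, and put $\omega=8\delta\le1$. The pair $(\zeta,\zeta+\omega\zeta')$ is orthogonally invariant. It lies in one orthant with probability
$$\big(1-\pi^{-1}\arctan\omega\big)^h\ge e^{-\omega h}.$$
Let $\Phi$ be its angle, and let $\zeta'_\perp$ be the component of $\zeta'$ orthogonal to $\zeta$. By (3), except with probability $Ce^{-ch}$,
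$$\sin\Phi=\frac{\omega|\zeta'_\perp|}{|\zeta+\omega\zeta'|}\ge\frac{\omega\sqrt h/2}{4\sqrt h}=\delta,$$
and hence $\Phi\ge\phi$. Thus $e^{-\omega h}\le\mathbb EH(\Phi)\le H(\phi)+Ce^{-ch}$. □

*Proof of the remaining parts of Theorem 4.1.* Put $\Delta_A=\sum_iz_{A,i}^2\mathbf 1[a_{A,i}z_{A,i}<0]$. If $(A_\circ,W)$ is regular, then almost surely $\Delta_{A_\circ}=d_{A_\circ}^2$, and so $G^2\le C\Delta_{A_\circ}$. As $\Delta_A$ is invariant under sign flips, (7) lets us compute under $\mathbb P^*$.

By Lemma B.3, we may apply independent uniformly random orthogonal maps to all blocks. For a regular pair, Lemma B.2(b) gives $\delta\le C\rho_A/\sqrt n$ in each block. Averaging only over these maps, Lemma D.1 yields, for small $c_0$,
$$\mathbb E_U\Delta_A\le C\rho_A^3/\sqrt n,\qquad\text{and}\qquad \mathbb P_U(\Delta_A=0)\ge e^{-Ck}\ \text{ if }\rho_A\le k/\sqrt n.\tag{12}$$

For any fixed $c'>0$, we have $\frac1n\log(c'\sqrt{k/n})^k\to0$ as $k/n\to0$. After decreasing $c_0$, the term $Ce^{-cn}$ in Lemma C.1(c) is therefore at most half of the main term in both applications below.

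*Part (c).* Apply Lemma C.1(c) with $r=k/\sqrt n$, and then (12). With probability at least $(ck/n)^{k/2}$, the pair $(A_\circ,W)$ is regular and $\Delta_{A_\circ}=0$. Almost surely, $z_{A_\circ}$ then lies in the interior of its orthant. It is a fixed point with Jacobian $I-\gamma\nabla^2F_{A_\circ}$, which is a contraction for $\gamma\in(0,c)$ by Lemma B.2(b).

*Lower bound in (a).* For $\tau\le\sqrt{k/n}$, it follows from (c). Otherwise, take $r=c'\tau\sqrt k$ with a small constant $c'$. For regular pairs with $\rho_A\le r$, (12) gives $\mathbb E_U\Delta_A\le Cc'^3\tau^3g^2$. By Markov's inequality and Lemma C.1(c),
$$\mathbb P(G\le\tau^{3/2}g)\ge\tfrac12\mathbb P^*(\text{regular},\ \rho_A\le r)\ge(c\tau)^k.$$

*Part (b).* By (12) and the conditional Gaussian law of $y_A$ from the proof of Lemma C.1,
$$\mathbb E[G^2\mathbf 1_{\text{regular}}]\le Cn^{-1/2}\,\mathbb E^*[\rho_A^3\mathbf 1_{\text{regular}}]\le Cg^2.$$
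Markov's inequality and Lemma C.1(a) conclude the proof. □

## E. Unstable Fixed Points for Softplus

The next lemma is a variant of the standard argument that gradient descent avoids saddles; see, e.g., (Panageas & Piliouras, 2016). We include a proof because our map need not be invertible.

**Lemma E.1** (Unstable fixed points attract a null set)**.** *Let $\Psi:\mathbb R^N\to\mathbb R^N$ be real-analytic, with a symmetric Jacobian whose determinant is not identically zero. Suppose that the Jacobian has an eigenvalue of modulus greater than one at every fixed point. Then the points with convergent orbits form a null set.*

*Proof.* At a fixed point, split $\mathbb R^N=E_+\oplus E_-$ orthogonally, according to whether the eigenvalues have modulus greater than one or not. Let $\Lambda>1$ be the least modulus on $E_+$. Choose a ball around the fixed point on which the Jacobian differs from its central value by at most $\delta<(\Lambda-1)/4$.

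Suppose that the difference $v\neq0$ of two points in the ball satisfies $|v_+|\ge|v_-|$. The difference $v'$ of their images then satisfies
$$|v'_+|\ge(\Lambda-2\delta)|v_+|\ge(1+2\delta)|v_+|\ge|v'_-|.$$
By iteration, the two orbits cannot both stay in the ball. The points whose orbits stay in it therefore lie on a Lipschitz graph over a subset of $E_-$, which is a null set.

Countably many such balls cover all fixed points, and every convergent orbit eventually stays in one of them. Finally, $\Psi$ is a local diffeomorphism outside a null set, so preimages of null sets are null. □

*Proof of Theorem 5.1.* We use the elementary bounds
$$0\le f_\eta-f\le\eta,\qquad|f_\eta'-f'|=\min\{f_\eta',1-f_\eta'\}\le2f_\eta'(1-f_\eta')=2\eta f_\eta''.$$
By Theorem 4.1, (3), and (4), with probability at least $1-(C\tau)^k$,
$$G>\tau^{3/2}g,\qquad\|W^\ell\|\le3\sigma\quad(\ell\ge2),\qquad|W^1(f_\eta(s)-f(s))|\le2\sigma\eta\sqrt n.$$
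On this event, the softplus errors $\varepsilon_\eta(x)$ and the ReLU errors $\varepsilon(x)$ differ by at most $C\eta\sqrt n$ in norm, for every $x$.

Let $x$ be a softplus fixed point, and put $b^\ell=(W^{\ell+1})^\top\varepsilon_\eta^{\ell+1}$. Then $\varepsilon_\eta^\ell=f_\eta'(x^\ell)\odot b^\ell$. Substituting this into the ReLU gradient (2) gives
$$G\le|(f_\eta'(x)-f'(x))\odot b|+C\eta\sqrt n\le C\eta\sqrt n\,\Big(1+\max_i|f_\eta''(x_i)b_i|\Big).$$
Let $F_\eta$ be the softplus energy. For a node $i$ in layer $\ell$,
$$\partial_i^2F_\eta=1+f_\eta'(x_i)^2|W^{\ell+1}_{\cdot i}|^2-f_\eta''(x_i)b_i.$$
Consequently,
$$\|\nabla^2F_\eta(x)\|\ge\frac{cG}{\eta\sqrt n}-C>\frac2\gamma,$$
provided that the constant in the bound on $\eta$ is small enough. Hence $I-\gamma\nabla^2F_\eta(x)$ has an eigenvalue of modulus greater than one.

It remains to check the determinant condition in Lemma E.1. At $x=-T(1,\dots,1)$ with $T\to\infty$, the errors grow at most linearly, while $f_\eta'$ and $f_\eta''$ decay exponentially. The Jacobian thus tends to $(1-\gamma)I$, which is invertible. Lemma E.1 now applies. □
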